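\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,urlcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\Lb}{\overline L}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf A Short Proof of the Lower Bounds for Stochastic Nonconvex-Strongly-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

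\begin{abstract}
We give a short, self-contained proof of the lower bounds of Zhang, Wu and Yang for zero-respecting algorithms in unconstrained nonconvex-strongly-concave minimax optimization. For small $\eps$, these bounds are $\Omega(\kappa L\Delta\sigma^2\eps^{-4})$ under bounded variance and $\Omega(\kappa^{3/2}\Lb\Delta\sigma\eps^{-3})$ under averaged smoothness. We keep their quadratic lift and replace both the chain and the oracles beneath it. The new chain is a cubic polynomial in the sines of the coordinates. The new noise vector consists of the squared entries of a point on the unit sphere. No cutoff function or imported chain estimate is needed, one oracle serves both models, and one calculation treats both primal and Moreau-envelope stationarity. As in the original proof, the hard instances start near a dual maximizer. The original statements do not require this property, and we show separately that without it they follow from a single tridiagonal quadratic, by simplifying an argument of Wu et al.
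\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the nonconvex-strongly-concave (NC-SC) problem
\[
 \min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x):=\max_{y\in\R^{d_y}}f(x,y),
\]
in which $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $\Phi(0)-\inf\Phi\le\Delta$. An algorithm observes unbiased estimates of $\nabla f$ with variance at most $\sigma^2$ and must make $\norm{\nabla\Phi}$ at most $\eps$. This is the bounded-variance (BV) model. In the averaged-smooth (AS) model, the estimates are also $\Lb$-Lipschitz in mean square.

\citet[Theorems~4.1 and~5.1]{zwy} proved that zero-respecting algorithms need
\begin{equation}\label{eq:intro}
 \Omega\!\left(\frac{L\Delta}{\eps^2}\max\left\{1,\frac{\kappa\sigma^2}{\eps^2}\right\}\right)
 \quad\text{and}\quad
 \Omega\!\left(\frac{\Lb\Delta}{\eps^2}\max\left\{1,\min\left\{\frac{\kappa\sigma^2}{\eps^2},\frac{\kappa^{3/2}\sigma}{\eps}\right\}\right\}\right)
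\end{equation}
oracle calls in the two models, where $\kappa=L/\mu$ and $\kappa=\Lb/\mu$ respectively. They lift a hard minimization problem to a minimax problem by a quadratic coupling. The lift is elementary, but the problem being lifted is not. It is the chain of \citet{carmon}, built from an exponential cutoff and a Gaussian integral, and its estimates are quoted. It comes with two oracles of \citet{arjevani}: a discontinuous one for BV, and one with two nested smooth gates for AS. This suggests a question.
\begin{quote}
\textit{Is there one hard instance for both models that is simple enough to verify from first principles?}
\end{quote}

\paragraph{Contributions.}
We construct such an instance. With $s_0=1$ and $s_i=\sin u_i$, its two ingredients are
\[
 H(u)=\sum_{i=1}^T\bigl(s_{i-1}^2s_i+s_i^3\bigr),
 \qquad
 a_i(u)=s_{i-1}^2\prod_{j=i}^T\cos^2u_j .
\]
They shorten the argument in three places.

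First, the derivative estimates for the chain $H$ are read off a one-line formula for $\nabla H$. Second, the vector $a$ agrees with $\nabla H$ on all coordinates that the algorithm has not reached, so randomizing $a$ hides them. The entries of $a$ are squares of entries of the spherical-coordinate map. Hence $a$ is bounded and Lipschitz uniformly in $T$, which is all that the BV and AS models ask for. Third, the lift needs little analysis. The gap bound follows from $|H|\le2T$, and one identity bounds both the primal and the envelope gradient, with no comparison between the two.

Theorems~\ref{thm:bv} and~\ref{thm:as} give \eqref{eq:intro}, and Corollary~\ref{cor:moreau} gives the Moreau-envelope version. The hypothesis $\eps\sigma\lesssim\Lb\Delta\sqrt\kappa$ of the original AS theorem is not needed. The whole proof is in Appendices~\ref{app:base}--\ref{app:theorems}, and Table~\ref{tab:proofs} compares its ingredients with those of earlier proofs.

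Our instances, like those of \citet{zwy}, have $\norm{\nabla_yf(0,0)}=O(\eps/\sqrt\kappa)$. The problem class itself leaves this quantity unbounded, and \citet{wu} discovered that the complexity of such a class is infinite. Proposition~\ref{prop:infinite} gives a very short proof of that fact for zero-respecting algorithms. It is the quickest route to \eqref{eq:intro} as literally stated, but it says nothing about noise. We therefore make the bound on $\nabla_yf(0,0)$ part of our theorems.

\begin{table}[t]
\centering\small
\caption{Comparison of Proofs of the Stochastic Lower Bounds}\label{tab:proofs}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\linewidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Work}&\textbf{Setting}&\textbf{Dual domain}&\textbf{Ingredients}\\
\midrule
\citet{zhou}&BV&box&cutoff chain, two dual variables per link\\
\citet{zwy}&BV, AS&$\R^{d_y}$&cutoff chain, two gated oracles, quadratic lift\\
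\citet{song}&BV, AS&ball; $\R^{d_y}$&piecewise product-weighted chain, one construction per model\\
\citet{wu}&BV&$\R^{d_y}$&flat links, random frames, radial modification\\
\textbf{This paper}&BV, AS&$\R^{d_y}$&trigonometric chain, one oracle, quadratic lift\\
\bottomrule
\end{tabularx}

\smallskip
\begin{minipage}{\linewidth}\footnotesize
\textbf{Note:} \citet{wu} treat arbitrary randomized algorithms. The other rows treat zero-respecting algorithms.
\end{minipage}
\end{table}

\section{Related Literature}\label{sec:related}

\paragraph{Lower Bounds for NC-SC Problems.}
\citet{li} obtained a BV lower bound with stochastic term $\kappa^{1/3}\eps^{-4}$. \citet{zhou} and \citet{zwy} independently raised the factor to $\kappa$, and the latter paper added the AS bound. \citet{song} derived both rates from a chain designed for nonconvex-concave problems. \citet{wu} determined the BV complexity up to logarithmic factors, given a bound on $\norm{\nabla_yf(0,0)}$. Our quadratic lift and the orders of its parameters come from \citet{zwy}, although we use none of their lemmas. Our choice of the success probability follows \citet{zhou} and \citet{song}. The idea of handling the envelope through the last coordinate of the proximal point appears in \citet[Lemma~3.2]{song}.

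\paragraph{Zero-Chains and Their Oracles.}
Chain arguments go back to the tridiagonal quadratic in \citet{nesterov}. \citet{carmon} built the standard nonconvex chain. We follow them in finding a large partial derivative at the first coordinate below a threshold. Hiding the next coordinate behind a Bernoulli variable, and counting successes, is the method of \citet{arjevani}. The closest relatives of our vector $a$ are their smooth tail gate and the telescoping product weights of \citet{song}. The latter weights are part of the objective, whereas ours occur only in the oracle and need only a first-derivative bound. To our knowledge, the chain $H$ and the use of spherical coordinates for the noise are new.

\paragraph{Algorithms.}
SAPD+ \citep{sapd} has leading complexity $O(\kappa\eps^{-4})$ in the BV model, and VR-SPDE \citep{spde} has leading complexity $O(\kappa^{3/2}\eps^{-3})$ in the AS model. These guarantees concern the Moreau envelope and carry their own domain and initialization assumptions.

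\section{Problem Setup and Oracle Complexity}\label{sec:setup}
We work in the model of \citet{zwy}. Vectors carry the Euclidean norm and matrices the operator norm, and $\Lip$ denotes the least Lipschitz constant. Write $z=(x,y)$. The letter $M$ stands for $L$ in the BV model and for $\Lb$ in the AS model, so that $\kappa=M/\mu$.

\paragraph{Function class.}
A function $f:\R^{d_x}\times\R^{d_y}\to\R$, in any finite dimensions, belongs to $\mathcal F(M,\mu,\Delta)$ if $\Lip(\nabla f)\le M$, each $f(x,\cdot)$ is $\mu$-strongly concave, and $\Phi(0)-\inf\Phi\le\Delta$. Its \emph{actual condition number} $\kappa_f$ is $\Lip(\nabla f)$ divided by its largest strong-concavity modulus. The Moreau envelope is
\[
 P(x):=\min_w\bigl\{\Phi(w)+M\norm{w-x}^2\bigr\}.
\]
The maximizer $y^*(x)$ of $f(x,\cdot)$ exists and is unique. So does the minimizer $w_x$ above, because $\Phi+\frac M2\norm{\cdot}^2$ is a maximum of convex functions. We use the standard formulas
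\begin{equation}\label{eq:danskin}
 \nabla\Phi(x)=\nabla_xf(x,y^*(x)),\qquad \nabla P(x)=2M(x-w_x)=\nabla\Phi(w_x).
\end{equation}
For the $C^\infty$ functions of this paper, they follow from the implicit function theorem and the chain rule.

\paragraph{Oracle class.}
The class $\mathcal I_{\rm BV}(M,\mu,\Delta,\sigma)$ consists of the pairs $(f,G)$ with $f\in\mathcal F(M,\mu,\Delta)$ and
\[
 \E_\xi G(z;\xi)=\nabla f(z),\qquad \E_\xi\norm{G(z;\xi)-\nabla f(z)}^2\le\sigma^2\qquad\text{for all }z.
\]
Its subclass $\mathcal I_{\rm AS}(M,\mu,\Delta,\sigma)$ also requires $\E_\xi\norm{G(z;\xi)-G(z';\xi)}^2\le M^2\norm{z-z'}^2$ for all $z,z'$.

\subsection{Algorithm Class and Complexity}
\paragraph{Algorithm class.}
In each round, a possibly randomized algorithm submits between $1$ and $K$ points. It then receives $G$ at all of them, evaluated with one fresh independent seed. Each point costs one call. The algorithm is \emph{zero-respecting} if a coordinate of a query, or of the output $\hat x$, can be nonzero only when that coordinate was nonzero in a response from an earlier round.

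\paragraph{Complexity measurement.}
Let $\mathcal C^{(K)}_{\eps,\rm zr}(\mathcal I)$ be the least $N$ for which some zero-respecting algorithm, making at most $N$ calls on every run, achieves $\E\norm{\nabla\Phi(\hat x)}^2\le\eps^2$ on all of $\mathcal I$. It is $\infty$ if there is no such $N$. For real $N\ge0$, call an instance \emph{$N$-hard} if every zero-respecting algorithm with at most $N$ rounds has
\[
 \E\norm{\nabla\Phi(\hat x)}>\eps\qquad\text{and}\qquad\E\norm{\nabla P(\hat x)}>\eps .
\]
Every round costs at least one call. By Jensen's inequality, an $N$-hard instance in $\mathcal I$ therefore gives $\mathcal C^{(K)}_{\eps,\rm zr}(\mathcal I)>N$ for every $K$.

\subsection{Hard Instance Construction}\label{sec:instance}
\paragraph{The chain.}
For an integer $T\ge1$ and $u\in\R^T$, put $s_i=\sin u_i$ for $1\le i\le T$, with $s_0=1$ and $s_{T+1}=0$. The chain and its partial derivatives are
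\begin{equation}\label{eq:H}
 H(u)=\sum_{i=1}^T\bigl(s_{i-1}^2s_i+s_i^3\bigr),\qquad
 \partial_iH(u)=\bigl(s_{i-1}^2+3s_i^2+2s_is_{i+1}\bigr)\cos u_i .
\end{equation}

\begin{lemma}[Trigonometric Chain]\label{lem:chain}
We have $|H|\le2T$, $|\partial_iH|\le6$ and $\norm{\nabla^2H}\le18$ everywhere. If $|u_T|\le1$, then $\norm{\nabla H(u)}>1/5$.
\end{lemma}

\paragraph{The noise.}
For $k\ge0$, let $V_k=\{u\in\R^T:u_i=0\text{ for all }i>k\}$, so that $V_k=\R^T$ when $k\ge T$. A \emph{mask} is a Lipschitz map $a:\R^T\to\R^T$ with $\norm{a}\le1$ such that, for every $k\ge0$,
\begin{equation}\label{eq:mask}
 u\in V_k\quad\Longrightarrow\quad \nabla H(u)-a(u)\in V_k\quad\text{and}\quad a(u)\in V_{k+1}.
\end{equation}

\begin{lemma}[Spherical Mask]\label{lem:mask}
The formula $a_i(u)=s_{i-1}^2\prod_{j=i}^T\cos^2u_j$ defines a mask with $\Lip(a)\le2$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:base}.

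\paragraph{The lift.}
Fix $c_0=1/28800$, and set
\begin{equation}\label{eq:parameters}
 \gamma=\frac{\sqrt\kappa}2,\qquad q=\frac{20\eps}{\sqrt\kappa},\qquad
 p=\frac{q^2}{q^2+\sigma^2},\qquad B=\frac{c_0M\Delta}{\eps^2}.
\end{equation}
Given a mask $a$ and a number $\theta\in(0,1]$, let $\lambda=18q/(\theta\mu)$. With $\xi\sim\operatorname{Bernoulli}(p)$, define on $\R^T\times\R^T$
\begin{equation}\label{eq:instance}
\begin{aligned}
 f(x,y)&=q\lambda H(y/\lambda)-\mu\norm{y-\gamma x}^2,\\
 G(x,y;\xi)&=\nabla f(x,y)+(\xi/p-1)\bigl(0,\;q\,a(y/\lambda)\bigr).
\end{aligned}
\end{equation}

\begin{proposition}[Lifted Instance]\label{prop:lift}
Suppose that $\kappa\ge8$ and $1\le T\le\theta B$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item The function $f$ belongs to $\mathcal F(M,\mu,\Delta)$ and satisfies
\begin{equation}\label{eq:regular}
 \kappa/6\le\kappa_f\le\kappa,\qquad \norm{\nabla_yf(0,0)}\le20\eps/\sqrt\kappa .
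\end{equation}
\item The pair $(f,G)$ belongs to $\mathcal I_{\rm BV}(M,\mu,\Delta,\sigma)$. It belongs to $\mathcal I_{\rm AS}(M,\mu,\Delta,\sigma)$ if $\theta\Lip(a)\le2\kappa\sqrt p$.
\item If $x_T=0$, then $\norm{\nabla\Phi(x)}>2\eps$ and $\norm{\nabla P(x)}>2\eps$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lift}.

\subsection{Probabilistic Progress Along the Chain}
By \eqref{eq:mask}, a round with $\xi=0$ makes no progress along the chain, and a round with $\xi=1$ advances by at most one index. Counting successes, as we do in Appendix~\ref{app:progress}, gives the following.

\begin{lemma}[Progress]\label{lem:progress}
Under the hypotheses of Proposition~\ref{prop:lift}, the instance \eqref{eq:instance} is $T/(2p)$-hard.
\end{lemma}

\section{The Bounded-Variance Lower Bound}\label{sec:bv}
In both theorems, $c_0=1/28800$ and $c=c_0/1600$.

\begin{theorem}[Bounded Variance]\label{thm:bv}
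Let $L,\mu,\Delta,\eps>0$ and $\sigma\ge0$ satisfy $\kappa=L/\mu\ge8$ and $\eps^2\le c_0L\Delta$. For every $K\ge1$,
\[
 \mathcal C^{(K)}_{\eps,\rm zr}\bigl(\mathcal I_{\rm BV}(L,\mu,\Delta,\sigma)\bigr)
 \ge c\,\frac{L\Delta}{\eps^2}\max\left\{1,\frac{\kappa\sigma^2}{\eps^2}\right\}.
\]
The bound remains true for the target $\E\norm{\nabla\Phi(\hat x)}\le\eps$, and when the class is restricted to instances satisfying \eqref{eq:regular}.
\end{theorem}

\paragraph{Proof Sketch.}
With $\theta=1$, the gap allows $T\asymp L\Delta/\eps^2$ links. The hidden dual gradient has size at most $q\asymp\eps/\sqrt\kappa$, so each link costs $1/p\asymp1+\kappa\sigma^2/\eps^2$ rounds on average. Appendix~\ref{app:theorems} records the constants.

\section{The Averaged-Smooth Lower Bound}\label{sec:as}
The same construction handles averaged smoothness after a change of $\theta$.

\begin{theorem}[Averaged Smoothness]\label{thm:as}
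Let $\Lb,\mu,\Delta,\eps>0$ and $\sigma\ge0$ satisfy $\kappa=\Lb/\mu\ge8$ and $\eps^2\le c_0\Lb\Delta$. For every $K\ge1$,
\[
 \mathcal C^{(K)}_{\eps,\rm zr}\bigl(\mathcal I_{\rm AS}(\Lb,\mu,\Delta,\sigma)\bigr)
 \ge c\,\frac{\Lb\Delta}{\eps^2}
 \max\left\{1,\min\left\{\frac{\kappa\sigma^2}{\eps^2},\frac{\kappa^{3/2}\sigma}{\eps}\right\}\right\}.
\]
The bound remains true for the target $\E\norm{\nabla\Phi(\hat x)}\le\eps$, and when the class is restricted to instances satisfying \eqref{eq:regular}.
\end{theorem}

\paragraph{Proof Sketch.}
Proposition~\ref{prop:lift}(ii) permits $\theta=\min\{1,\kappa\sqrt p\}$, which shortens the chain by the factor $\theta$. If less than one link remains, we use a single link with a constant mask. See Appendix~\ref{app:theorems}.

\subsection{Moreau Envelope Stationarity}
Hardness was defined for both gradients, so the analogue of \citet[Corollary~5.2]{zwy} needs no further argument.

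\begin{corollary}[Moreau Envelope]\label{cor:moreau}
Theorems~\ref{thm:bv} and~\ref{thm:as} hold with the same constants for the targets $\E\norm{\nabla P(\hat x)}^2\le\eps^2$ and $\E\norm{\nabla P(\hat x)}\le\eps$.
\end{corollary}

\subsection{The Role of Dual Initialization}
The second inequality in \eqref{eq:regular} ensures that the difficulty does not come from a poor dual starting point. If one drops it, a much easier argument applies.

\begin{proposition}[Unrestricted Initialization]\label{prop:infinite}
Let $\kappa\ge8$ and $\eps^2\le M\Delta/4$. For every integer $n\ge1$, there is a quadratic $f\in\mathcal F(M,\mu,\Delta)$ with $\kappa/6\le\kappa_f\le\kappa$ such that $(f,\nabla f)$ is $n$-hard. Consequently, the unrestricted classes $\mathcal I_{\rm BV}$ and $\mathcal I_{\rm AS}$ have infinite complexity for every $\sigma\ge0$.
\end{proposition}

The phenomenon is due to \citet[Theorem~3.6]{wu}, and so is its mechanism, a large source at the far end of a long dual chain. They treat arbitrary algorithms, using a hidden sign, flattened links and random frames. Appendix~\ref{app:infinite} shows that a quadratic is enough for zero-respecting algorithms. Theorems~\ref{thm:bv} and~\ref{thm:as} do not rely on this proposition.

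\section{Conclusion and Future Work}
Both stochastic NC-SC lower bounds follow from one trigonometric chain, one spherical mask and a quadratic lift. The simplification is possible because a zero-respecting algorithm keeps unreached coordinates exactly at zero, so the links need not vanish on a whole neighborhood of zero. The usual extension to arbitrary algorithms by random rotations does need such flatness, and it does not apply directly to our chain. It would be interesting to find an equally short proof for that larger class of algorithms.

\section*{AI Use Statement}
The constructions, proofs and text of this paper were produced by an AI model. The proofs have not been machine-checked.

\clearpage
\appendix

\section{The chain and its mask}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Clearly $|H|\le2T$. Counted with multiplicity, $\partial_iH$ in \eqref{eq:H} is a sum of six products of three factors. Each factor is the sine or cosine of one coordinate, or is $0$ or $1$. Hence $|\partial_iH|\le6$ and $\sum_j|\partial_j\partial_iH|\le18$. The norm of a symmetric matrix is at most its largest absolute row sum, so $\norm{\nabla^2H}\le18$.

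If $|u_T|\le1<\pi/3$, then $s_T^2\le3/4$. Let $i\ge1$ be the first index with $s_i^2\le3/4$. Then $s_{i-1}^2>3/4$ and $|\cos u_i|\ge1/2$. Completing the square gives $3s_i^2+2s_is_{i+1}\ge-s_{i+1}^2/3\ge-1/3$. Therefore
\[
 |\partial_iH(u)|\ge\frac12\Bigl(\frac34-\frac13\Bigr)=\frac5{24}>\frac15 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
If $u\in V_k$ and $i>k$, then $\partial_iH(u)=s_{i-1}^2=a_i(u)$, and this value is zero for $i>k+1$. This proves \eqref{eq:mask}.

Spherical coordinates are defined by $\omega^0=1$ and $\omega^n=(\omega^{n-1}\cos u_n,\ \sin u_n)\in\R^{n+1}$. Each $\omega^n$ is a unit vector, and $a_i=(\omega^T_i)^2$ for $1\le i\le T$. Thus $\norm a\le\sum_ia_i\le1$. Let a dot denote the derivative in a direction $v\in\R^T$. Then
\[
 \dot\omega^n=v_n\,(-\omega^{n-1}\sin u_n,\ \cos u_n)+(\dot\omega^{n-1}\cos u_n,\ 0).
\]
The two terms are orthogonal, since a unit vector is orthogonal to its derivative. So $\norm{\dot\omega^n}^2\le v_n^2+\norm{\dot\omega^{n-1}}^2$, and by induction $u\mapsto\omega^T$ is $1$-Lipschitz. Squaring is $2$-Lipschitz on $[-1,1]$, which gives $\Lip(a)\le2$.
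\end{proof}

\section{Proof of Proposition~\ref{prop:lift}}\label{app:lift}
With $u=y/\lambda$, the gradient of $f$ is
\begin{equation}\label{eq:gradient}
 \nabla_xf=2\mu\gamma(y-\gamma x),\qquad \nabla_yf=q\nabla H(u)-2\mu(y-\gamma x).
\end{equation}

\paragraph{(i) The function.}
The two terms of $f$ have Hessians of norm at most $18q/\lambda=\theta\mu\le\mu$ and $2\mu(1+\gamma^2)=2\mu+M/2$. Hence
\[
 \Lip(\nabla f)\le3\mu+\frac M2\le\frac{7M}8,\qquad
 -3\mu I\preceq\nabla^2_{yy}f\preceq-\mu I .
\]
Together with $\nabla^2_{xx}f=-\frac M2I$ and $\nabla_yf(0,0)=qe_1$, this gives \eqref{eq:regular}. Since $|H|\le2T$, we have $-2Tq\lambda\le f(x,\gamma x)\le\Phi(x)\le2Tq\lambda$ for all $x$. The primal gap is therefore at most
\[
 4Tq\lambda=\frac{28800\,T\eps^2}{\theta M}=\frac{T\Delta}{\theta B}\le\Delta .
\]

\paragraph{(ii) The oracle.}
The factor $\xi/p-1$ has mean zero and variance $1/p-1=\sigma^2/q^2$. As $\norm a\le1$, the oracle is unbiased with variance at most $\sigma^2$. The zero mean also removes the cross term in the mean-square difference, so
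\[
 \E\norm{G(z;\xi)-G(z';\xi)}^2
 \le\left[\Bigl(\frac{7M}8\Bigr)^2+\frac1p\Bigl(\frac{\theta\mu\Lip(a)}{18}\Bigr)^2\right]\norm{z-z'}^2 .
\]
If $\theta\Lip(a)\le2\kappa\sqrt p$, the bracket is at most $(\frac{49}{64}+\frac1{81})M^2<M^2$.

\paragraph{(iii) Stationarity.}
Let $v$ be either $\nabla\Phi(x)$ or $\nabla P(x)$. By \eqref{eq:danskin}, $v=\nabla\Phi(w)$ at $w=x-\eta v$, where $\eta=0$ or $\eta=1/(2M)$ respectively. Write $y^*(w)=\lambda u$. At $(w,\lambda u)$ we have $\nabla_xf=v$ and $\nabla_yf=0$, so \eqref{eq:gradient} gives
\[
 v=\gamma q\nabla H(u),\qquad
 \lambda u=\gamma x+\Bigl(\frac1{2\mu}-\eta\gamma^2\Bigr)q\nabla H(u).
\]
Here $0\le\eta\gamma^2\le1/(8\mu)$. If $x_T=0$, the second identity yields $|u_T|\le6q/(2\mu\lambda)=\theta/6\le1$. Lemma~\ref{lem:chain} and the first identity then yield $\norm v>\gamma q/5=2\eps$.\qed

\section{Proof of Lemma~\ref{lem:progress}}\label{app:progress}
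Suppose $x,y\in V_k$ and put $u=y/\lambda$. By \eqref{eq:gradient} and \eqref{eq:mask}, $G_x\in V_k$ and
\[
 G_y=q\bigl(\nabla H(u)-a(u)\bigr)-2\mu(y-\gamma x)+\frac{\xi q}{p}\,a(u)\in V_{k+\xi}.
\]
Let $N=\lfloor T/(2p)\rfloor$. Draw the seeds $\xi_1,\dots,\xi_N$ in advance, and put $J_t=\xi_1+\dots+\xi_t$ with $J_0=0$. By induction, a zero-respecting algorithm makes its queries of round $t$ in $V_{J_{t-1}}\times V_{J_{t-1}}$ and receives responses in $V_{J_t}\times V_{J_t}$. If it uses at most $N$ rounds, then $\hat x\in V_{J_N}$. By Markov's inequality,
\[
 \Prob(\hat x_T\ne0)\le\Prob(J_N\ge T)\le\frac{Np}T\le\frac12 .
\]
By Proposition~\ref{prop:lift}(iii), both gradient norms exceed $2\eps$ with probability at least $1/2$. Their expectations therefore exceed $\eps$.\qed

\section{Proofs of Theorems~\ref{thm:bv} and~\ref{thm:as} and Corollary~\ref{cor:moreau}}\label{app:theorems}
For all the claims, it suffices to exhibit an $N$-hard instance in the relevant class that satisfies \eqref{eq:regular}, with $N$ at least the stated bound. Proposition~\ref{prop:lift} supplies membership and \eqref{eq:regular}, and Lemma~\ref{lem:progress} supplies hardness. The accuracy hypothesis says that $B\ge1$, and \eqref{eq:parameters} gives
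\[
 \frac B4=400c\,\frac{M\Delta}{\eps^2},\qquad \frac1p=1+\frac{\kappa\sigma^2}{400\eps^2}.
\]

\paragraph{Bounded variance.}
Take the spherical mask, $\theta=1$ and $T=\lfloor B\rfloor\ge B/2$. The instance is $B/(4p)$-hard, and $B/(4p)$ is at least the bound in Theorem~\ref{thm:bv}.

\paragraph{Averaged smoothness.}
Let $\theta_*=\min\{1,\kappa\sqrt p\}$. If $\theta_*B\ge1$, take the spherical mask, $\theta=\theta_*$ and $T=\lfloor\theta_*B\rfloor$. Otherwise take $T=\theta=1$ and $a\equiv1$, which is a mask because $H'(0)=1$. In both cases $\theta\Lip(a)\le2\kappa\sqrt p$ and $\theta_*B/2\le T\le\theta B$. So the instance lies in $\mathcal I_{\rm AS}$ and is $N$-hard for
\[
 N=\frac{\theta_*B}{4p}=\frac B4\min\left\{\frac1p,\frac\kappa{\sqrt p}\right\}.
\]
Both entries of the minimum are at least $1$. They are also at least $\kappa\sigma^2/(400\eps^2)$ and $\kappa^{3/2}\sigma/(20\eps)$ respectively. Hence $N$ is at least the bound in Theorem~\ref{thm:as}.\qed

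\section{Proof of Proposition~\ref{prop:infinite}}\label{app:infinite}
Let $A$ be the $n\times n$ tridiagonal matrix with $3$ on the diagonal and $-1$ beside it, so that $A\succeq I$. Put $b_{n+1}=0$, $b_n=2\eps/\mu$, and $b_{i-1}=3b_i-b_{i+1}$ for $i=n,\dots,1$. Then $b=(b_1,\dots,b_n)$ satisfies $Ab=b_0e_1$. For $x\in\R$ and $y\in\R^n$, define
\[
 f(x,y)=\frac M4x^2+\mu xy_n-\frac\mu2(y-b)^\top A(y-b).
\]
The absolute row sums of $\nabla^2f$ are at most $\max\{M/2+\mu,5\mu\}\le M$. Its diagonal entries show that $\Lip(\nabla f)\ge M/2$ and that the strong-concavity modulus, which is at least $\mu$, is at most $3\mu$. Thus $\kappa/6\le\kappa_f\le\kappa$. Maximizing over $y$ gives
\[
 \Phi(x)=2\eps x+\frac m2x^2,\qquad m=\frac M2+\mu(A^{-1})_{nn}\in\Bigl[\frac M2,M\Bigr].
\]
The gap is $2\eps^2/m\le\Delta$, so $f\in\mathcal F(M,\mu,\Delta)$, and $(f,\nabla f)$ lies in both instance classes.

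We have $\nabla_yf=\mu(b_0e_1-Ay+xe_n)$ and $\partial_xf=Mx/2+\mu y_n$. Each round therefore reveals at most one new coordinate, in the order $y_1,\dots,y_n,x$. After at most $n$ rounds the output must be $\hat x=0$. There $\Phi'(0)=2\eps$ and $P'(0)=2\eps/(1+\frac m{2M})\ge4\eps/3$, so the instance is $n$-hard.\qed

\end{document}
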